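# Only Delays Are Identifiable in Factored Non-stationary MDPs with Random Change Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Recovering the causal graph of a changing environment is a central step in factored approaches to non-stationary reinforcement learning. The known guarantee for Factored Non-stationary MDPs (FN-MDPs) treats the latent change factors as deterministic functions of time, although the model lets them be random Markov processes. We determine what is identifiable in the random case. With noisy continuous states and a fixed initial state, a second graph can reproduce a faithful environment exactly, under every policy, if and only if it connects each action to each state at every lag at which the true graph does. The Boolean products $A^kB$ of the state and action masks are therefore a complete invariant. The criterion extends to independent groups of change factors and to randomized resets. The ambiguity survives faithfulness, even when it is imposed on the latent variables. It also survives finiteness: every weakly coupled binary environment is reproduced, at all horizons, by a finite-regime switching affine system on any graph with the required delays.

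## 1 Introduction

An agent in a non-stationary environment has to separate the effects of its state variables on each other from the effects of hidden changes. Feng et al. [1], building on AdaRL [2], model this problem as an FN-MDP, a factored MDP whose mechanisms are modulated by a latent Markov process. They learn the graph of this model and use it to select the state dimensions that the policy receives.

Their Proposition 2 states that the state-to-state graph is identifiable even when the change factors are latent. Its proof assumes, following [3], that these factors are deterministic smooth functions of time, so that conditioning on time removes their influence. Their generative model, however, drives the factors with noise. In this paper, we ask *which edges a random change factor can fake, and which it can hide*.

The answer is not determined by the failure of a particular independence test. The agent can randomize its actions, and latent-variable models impose equality and inequality constraints beyond conditional independence [7, 10]. To show that two graphs cannot be distinguished, one must match the entire controlled process. Our contributions are as follows:

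- We characterize the graphs that can reproduce a noisy continuous FN-MDP, with no restriction on the strength of its interactions. The characterization gives an edge-by-edge criterion for identifiability.
- We show that the competing model can be made Markov and faithful to its own transition graph, including the latent nodes.
- We prove the same characterization for weakly coupled binary states, using a time-homogeneous change factor with finitely many values. Neither the coupling threshold nor the number of values depends on the horizon.

## 2 Factored Non-stationary MDPs and Their Delays

**Generative environment model.** Let $A\in\{0,1\}^{d\times d}$ and $B\in\{0,1\}^{d\times m}$ be the masks called $C^{s\to s}$ and $C^{a\to s}$ in [1]. An FN-MDP with graph $G=(A,B)$ evolves as

$$s_{i,t}=f_i(A_i\odot s_{t-1},\,B_i\odot a_{t-1},\,\theta_t,\,\epsilon_{i,t}),\qquad \theta_t=g(\theta_{t-1},\epsilon^\theta_t),$$

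with measurable functions, independent noises and a latent change factor $\theta_t$. Each action coordinate ranges over a Borel subset of $\mathbb R$. The reward has its own independent change factor. All models we construct keep the original reward mechanism.

The initial coordinates in a *reset set* $Z\subseteq\{1,\dots,d\}$ have a positive joint density and are independent of $\theta$. The other initial coordinates are constants, which we do not count as nodes. Thus $Z=\emptyset$ means a fixed initial state.

Two models are **equivalent** if they give the same law to $(s_t,a_t,r_t)_{t\ge0}$ under every history-dependent policy. No number of independent runs can distinguish equivalent models.

**Blocks.** A model *respects* a partition $\Pi$ of the state coordinates if $\theta$ consists of independent Markov chains $\theta^D$, $D\in\Pi$, and the coordinates in $D$ read only $\theta^D$. Every model respects the one-block partition. A coordinate unaffected by change can form its own block.

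The *inputs* of a block $D$ are the action nodes, the state nodes outside $D$, and the reset nodes $s_{j,0}$ with $j\in Z$. For $v=s_{i,t}$ with $i\in D$ and $t\ge1$, let $I_G(v)$ be the set of inputs with a directed path to $v$ whose remaining nodes all lie in $D$.

**Definition 1.** The *delay profile* of $G$ is the family of Boolean matrix products

$$R_k^D(G)=A_{DD}^{\,k}\,\big[\,B_D\ \ \ A_{D,\,D^c\cup Z}\,\big],\qquad D\in\Pi,\ k\ge0 .$$

We write $G\preceq G'$ if $R_k^D(G)\le R_k^D(G')$ entrywise for all $D$ and $k$. Equivalently, $I_G(v)\subseteq I_{G'}(v)$ for every $v$.

With one block and a fixed initial state, the profile is $(A^kB)_{k\ge0}$.

**Faithfulness.** Run a block by itself on independent random inputs, where the state inputs have densities. A model is *delay-faithful* if each block has such an input law under which no $v$ is independent of any $u\in I_G(v)$. With one block, this follows from ordinary faithfulness under independent random actions and resets.

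**Regular noise.** For continuous states, each coordinate lies in $\mathbb R$ or $[0,1)$. Write $[y]_n=\lfloor2^ny\rfloor$ for the level-$n$ cell of $y$, coordinatewise for vectors. A model is *regular* if each mechanism has a positive density $p(y\mid x,\theta)$ that is continuous in the value $y$ and the parents $x$, and if, for every $\theta$,

$$\rho_n(\theta):=\inf_x\int\underline p_n(y\mid x,\theta)\,dy\longrightarrow1 .$$

Here $\underline p_n$ is the infimum of $p$ over the level-$n$ cell of $(y,x)$.

Positive uniformly continuous densities on $[0,1)$ are regular. So are mechanisms $f(x,\theta)+\epsilon$ with $f$ Lipschitz in $x$ and a positive continuous noise density $h$, because $\int\inf_{|u|\le\eta}h(y+u)\,dy\to1$ as $\eta\to0$. This covers Lipschitz neural networks with additive Gaussian noise.

**Proposition 1 (Identifiability up to delays).** *Let $\mathcal M$ be a regular FN-MDP that has graph $G$ and respects $\Pi$.*

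*(a) If $G\preceq G'$, there is an equivalent FN-MDP with graph $G'$ that respects $\Pi$. It has one scalar change factor per block, and its mechanisms have densities. If the profiles are equal and $\mathcal M$ is delay-faithful, so is this model.*

*(b) Suppose $\mathcal M$ is delay-faithful. If an equivalent FN-MDP with graph $G'$ respects $\Pi$ and its mechanisms have densities, then $G\preceq G'$. If it is also delay-faithful, the profiles are equal.*

Among delay-faithful models, the data therefore determine the delay profile and nothing further about $(A,B)$. All proofs are in Appendix A.

One might hope that full faithfulness excludes the competing model. Let $\mathcal U(G)$ be the unrolled graph on states and actions, together with a latent chain $\theta_0\to\theta_1\to\cdots$ and all edges $\theta_t\to s_{i,t}$.

**Proposition 2 (Faithful imitation).** *Take one block and a fixed initial state, and draw the action coordinates independently from positive densities on intervals. Let $\mathcal M$ be a regular FN-MDP with graph $G$ whose states and actions are faithful to $\mathcal U(G)$. If $G'$ has the same profile as $G$, there is an equivalent FN-MDP that is Markov and faithful to $\mathcal U(G')$ on all its nodes, including the latent ones.*

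One might instead hope that the ambiguity requires the unlimited precision of real numbers. For binary states and actions, define the *coupling* $\kappa_i(\theta)$ as the sum of the absolute Fourier coefficients of $\mathbb E[(-1)^{s_{i,t}}\mid\text{parents},\theta_t=\theta]$, viewed as a function of the binary parents.

**Proposition 3 (Imitation with finitely many regimes).** *Let $\mathcal M$ have graph $G$, binary states and actions, and a fixed initial state. Suppose it respects $\Pi$, each $\theta^D$ takes values in a finite set $\Theta^D$, and*

$$\prod_{i\in D}\big(1+\kappa_i(\theta)\big)\le4-2\sqrt2\qquad\text{for all }D\in\Pi,\ \theta\in\Theta^D. \tag{1}$$

*If $G\preceq G'$, there is an equivalent FN-MDP with graph $G'$ that respects $\Pi$. Its change factor for $D$ has $|\Theta^D|\,2^{O(d+m)}$ values, and in each regime its transition is affine over $\mathbb F_2$. The converse in Proposition 1(b) also holds, with counting measure in place of Lebesgue measure.*

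Condition (1) holds whenever $\sum_{i\in D}\kappa_i\le0.158$. It covers an open set of transition parameters, so a genericity assumption on the true model does not remove the ambiguity.

## 3 Imitating the Generative Process in FN-MDPs

We construct the model in Proposition 1(a) one block at a time. The leading digits of each state follow the true dynamics. Its later digits carry an encrypted message along the edges of $G'$. This is exact because a regular mechanism can be made to read only a random finite number of digits.

**Levels.** Lemma 2 in the appendix writes each mechanism as

$$p(y\mid x,\theta)=\sum_{n\ge0}w_n(\theta)\,q_n(y\mid x,\theta), \tag{2}$$

where the weights $w_n$ are nonnegative and sum to one, and the density $q_n$ depends on $(y,x)$ only through $([y]_n,[x]_n)$. The weights do not depend on $x$, so they can be sampled by a process that never sees the agent.

Draw a path of the true change factor. Given this path, draw independent levels $n_v\sim w(\theta_t)$ for the nodes $v=s_{i,t}$ with $i\in D$ and $t\ge1$. Let $N_t$ be the largest level at times $t$ and $t+1$. For a node $u$ at time $t$, put $c_u=[u]_{N_t}$, and call its remaining binary digits its *tail*.

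**Response tables.** For each $v$ and each level-$n_v$ cell of its $G$-parents, independently draw an output cell from $q_{n_v}$. Call the resulting table $F_v$. Also draw $N_t-n_v$ fair digits $\eta_v$.

Given the inputs, define $C_v$ recursively by applying $F_v$ to the parents' cells and appending $\eta_v$. For a parent $u$ that is neither an input nor a constant, use the cell $C_u$. This is well defined because $n_v\le N_{t-1}$. The result depends on the inputs only through $(c_u)_{u\in I_G(v)}$.

**Messages.** Give each $v$ an independent key $K_v$, an infinite string of fair bits. Let $\mathsf{msg}_v$ encode $(c_u)_{u\in I_{G'}(v)}$ in a fixed prefix-free binary code. The new mechanism for $v$ has three steps.

1. Read the cell of each $G'$-parent that is an input. For each other nonconstant parent, add its key to its tail modulo 2 and read the first codeword.
2. Assemble $\mathsf{msg}_v$ and compute $C_v$. This is possible because $I_G(v)\subseteq I_{G'}(v)$.
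3. Draw $v$ uniformly from the points of cell $C_v$ whose tail begins with $\mathsf{msg}_v\oplus K_v$, with the key truncated to the length of the message.

If decoding fails or gives inconsistent data, draw $v$ uniformly from $[0,1)$.

**Change factor.** Let $W_t$ list the levels at time $t+1$ and the tables, digits and keys at time $t$. Set $\theta'_t=(W_0,\dots,W_t)$. Its present value determines $t$ and all its earlier values, so it is a time-homogeneous Markov chain.

Long memory is not essential. Suppose states and actions are bounded, and each coordinate has a $G'$-parent in its block. The appendix shows that $\theta'_t$ can then be the window $(\theta_{t'},U_{t'})_{|t'-t|\le1}$, with i.i.d. $U_t$, plus a flag marking the first step.

## 4 Finite Imitation: Bursts and Parity Routing

A binary state has no spare digits. Instead, the new model produces pure noise except during random intervals, each of which enforces one parity constraint. Averaging over the intervals recovers the true law.

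Fix a block of size $n$. In this section and in the proof of Proposition 3, $s_t$ is its state and $x_t$ its input vector. We write $A,B$ for $A_{DD}$ and $[B_D\ A_{D,D^c}]$, and likewise $A',B'$. Vector arithmetic is modulo 2, and we identify binary vectors with their supports. Put $\delta=3-2\sqrt2$.

**Terms.** A *term* is a tuple $e=(\alpha,\beta,\gamma,\sigma)$ in which $\alpha\ne0$, the sets $\beta$ and $\gamma$ consist of state and input $G$-parents of $\alpha$, and $\sigma\in\{0,1\}$. Its character at time $t$ is

$$\chi_t(e)=(-1)^{\sigma+\alpha\cdot s_t+\beta\cdot s_{t-1}+\gamma\cdot x_{t-1}}.$$

Expand the product of the coordinate mechanisms as $2^{-n}(1+\varphi_t)$. By (1), $\varphi_t$ is a combination of these characters with nonnegative weights of total at most $\delta$. Split any unused weight equally between the two signs of one term. This gives a law $\nu(\theta)$ on terms such that

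$$\varphi_t=\delta\,\mathbb E_{e\sim\nu(\theta_t)}\,\chi_t(e). \tag{3}$$

Given the true change factor, draw $e_t\sim\nu(\theta_t)$ independently for $t\ge0$.

**Bursts.** Independently mark each $t\ge0$ as *open*, *continue* or *close*, with probabilities $\sqrt\delta$, $\delta$ and $\sqrt\delta$. These sum to one. An interval $[l,r]$ with $1\le l\le r$ is a *burst* if $l-1$ is marked open, $l,\dots,r-1$ are marked continue, and $r$ is marked close. Its *span* is $[l-1,r]$.

Distinct bursts have disjoint spans. Intervals $J_1,\dots,J_k$ with disjoint spans are all bursts with probability $\prod_j\delta^{|J_j|}$.

**Routing.** Let $\mathrm{pa}'$ denote the $G'$-parents within the block. Define:

| Mark at $t$ | $\lambda_t$ | $\mu_t$ |
|---|---|---|
| open | $\beta_{t+1}$ | $\lambda_t$ |
| continue | $\alpha_t+\beta_{t+1}$ | $\lambda_t\cup\mathrm{pa}'(\mu_{t+1})$ |
| close | $\alpha_t$ | $\lambda_t$ |

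The backward recursion is well defined because every run of continue marks ends almost surely. For $t$ in a burst, choose matrices $M_t\le A'$ and $H_t\le B'$, by a fixed rule, such that

$$M_t^{\top}\mu_t=\mu_{t-1}+\lambda_{t-1},\qquad H_t^{\top}\mu_t=\gamma_t. \tag{4}$$

The appendix shows that $G\preceq G'$ makes this possible. Outside bursts, set $M_t=H_t=0$. The new transition is

$$s_t=M_ts_{t-1}+H_tx_{t-1}+b_t. \tag{5}$$

**Offsets.** Set $b_0=s_0$. Draw each later $b_t$ uniformly and independently, except at the last time $r$ of a burst $[l,r]$. There, draw $b_r$ uniformly subject to

$$\sum_{t=l-1}^r\mu_t\cdot b_t=\sum_{t=l}^r\sigma_t. \tag{6}$$

The constraint is an affine hyperplane in $b_r$, because $\mu_r=\alpha_r\ne0$.

## 5 Evaluation

We evaluate the criterion analytically. Unless stated otherwise, the models are regular and delay-faithful, with one block and a fixed initial state.

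**Individual edges.** Define

$$L_i=\{(u,k):(A^kB)_{iu}=1\},\qquad L_i^+=\{(u,k):(A^{k+1}B)_{iu}=1\}.$$

By induction on $k$, the profiles agree exactly when $B'=B$ and $A'A^kB=A^{k+1}B$ for all $k$. Row by row, the latter condition says

$$\bigcup_{j:\,A'_{ij}=1}L_j=L_i^+ .$$

Call $j$ *admissible* for $i$ if $L_j\subseteq L_i^+$. The edge $j\to i$ is identifiably absent exactly when $j$ is not admissible. It is identifiably present exactly when $j$ is the only admissible coordinate covering some element of $L_i^+$.

**Chains.** Consider $a\to s_1\to\cdots\to s_d$ with all self-loops. Each forward link is identifiably present, and each forward shortcut is identifiably absent. No backward edge can be confirmed or excluded.

**Sparse imitations.** If $A$ has all self-loops, the profile records only the distances from actions to states. Keeping the self-loops and one shortest-path tree per action preserves these distances. Thus there is always an equivalent model with at most $(m+1)d$ state-to-state edges, however dense the true graph is.

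**Compact representations.** Suppose every action directly affects every state, and $A$ has no zero row. Then every $A'$ without a zero row has the same profile. In particular, a fully coupled linear Gaussian system is equivalent to $d$ coordinates that never read each other and share one change factor. If the reward reads only $s_1$, the compact representation of [1, 2] is the whole state in the first model and $\{s_1\}$ in the second.

**Resets.** If $j\in Z$, column $j$ of $A$ is part of the profile. Randomizing the whole initial state therefore restores the identifiability of $A$ and $B$ asserted in [1], even for random change factors.

**Strength of coupling.** Condition (1) cannot be replaced by a dimension-free bound on each $\kappa_i$. Take $m$ binary chains $a_k\to v_k\to w_k$, whose edges are symmetric channels with correlation $\tau>0$, and one more coordinate $z$ that is a fair coin. Let $G'$ have the edges $a_k\to v_k$, $a_k\to z$ and $z\to w_k$ for all $k$. Then $G\preceq G'$.

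Under uniform actions, the mutual information between the actions at time 0 and the vector $w$ at time 2 is $m\big(1-h_2(\tfrac{1-\tau^2}{2})\big)$, where $h_2$ is binary entropy. In any model on $G'$, that vector is a function of one bit $z$ and of variables independent of the actions. The information is then at most one bit, so imitation is impossible for large $m$.

## 6 Related Work

**Non-stationarity and latent regimes.** The arguments of [1, 3] use time as a surrogate for the change factors. Geiger et al. [4] identify linear autoregressions with hidden components, uniquely or up to finitely many possibilities. Balsells-Rodas et al. [5] and Hulsman et al. [6] identify Markov switching models within restricted families of transitions. We characterize the ambiguity that remains when competing models are not subject to such restrictions.

**Equivalence with hidden variables.** Our block factorization is that of Tian and Pearl [11]. The arid projection of [12] already shows that different hidden-variable graphs can impose the same nested constraints. For finite graphs with discrete observed variables, Evans [10] proves that these are all the equality constraints. That result leaves inequality constraints open. Applied to a truncated FN-MDP, it supplies neither a time-homogeneous imitation nor bounds uniform in the horizon. Ansanelli et al. [13] study exact observational dominance, with a complete classification for three visible nodes and a partial one for four. Our results concern FN-MDPs with noisy mechanisms, but give exact equality of laws for any number of coordinates and an infinite horizon.

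**Hiding information in observed variables.** The closest antecedents are Pearl's conjecture that instrument validity is untestable for continuous treatments [7] and Gunsilius's treatment of it [8], in which the treatment encodes the instrument. Evans [9] uses latent one-time pads to correlate two nonadjacent variables while leaving the others independent. Shah and Peters [14] hide information in low-order digits. We use all three ideas. Our task additionally requires every intermediate state to keep a prescribed joint law with the rest of the trajectory while it relays messages.

**Shearer's measure.** The bursts are an instance of Shearer's measure [15, 16], under which overlapping objects exclude each other and non-overlapping objects occur independently. We use it to turn a signed Fourier expansion of the trajectory law into a mixture of parity constraints.

## 7 Conclusions, Limitations and Future Work

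We have shown that random change factors leave exactly the delay profile of a noisy FN-MDP identifiable. Equivalent models assign the same return to every policy, but they can disagree about compact representations and about the effect of perturbing a state.

Our continuous imitations have discontinuous mechanisms, and our change factors can vary at every step. We do not address competing models restricted to smooth mechanisms, slow changes or a prescribed number of regimes. We also let the competing factor act on its entire block, so finer knowledge of the latent structure could exclude more graphs. For finite states, we do not claim that the constant in (1) is optimal. Determining which further edges become identifiable as the coupling grows remains open.

## Appendix A: Proofs and Causality Background

### A.1 Preliminaries

A law is *Markov* to a DAG if d-separation implies conditional independence, and *faithful* if the converse holds. We apply these notions to finite sets of nodes. We use three standard facts.

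- Structural equations with independent noises are Markov to their graph.
- For a finite DAG with binary variables, Lebesgue-almost every choice of conditional probabilities is faithful [17].
- A standard Borel space embeds measurably in $\mathbb R$, and a kernel into it can be realized as a measurable function of its argument and an independent uniform variable [18]. Hence every time-homogeneous Markov chain on such a space is a valid scalar change factor.

For a block $D$ with input values $x$, define its kernel

$$Q_D^T(s_{D,1:T}\,\|\,x)=\mathbb E_{\theta^D}\prod_{t=1}^T\prod_{i\in D}p_i\big(s_{i,t}\mid\mathrm{pa}(s_{i,t}),\theta_t^D\big).$$

**Lemma 1 (Block factorization).** *Consider two models with densities that respect $\Pi$.*

*(i) If they have the same initial law and reward mechanism, and their block kernels agree everywhere, they are equivalent.*

*(ii) If they are equivalent and one has positive densities, then for every action sequence their block kernels agree at almost every state sequence.*

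*Proof.* Fix a policy. Form a reference measure by drawing $s_0$, giving $s_{1:T}$ Lebesgue or counting measure, and generating actions and rewards by their usual rules. Given $\theta$, the trajectory has density $\prod_{t,i}p_i$ with respect to this measure. The chains $\theta^D$ are independent, so averaging gives the density $\prod_DQ_D^T$. This proves (i).

For fixed actions, $Q_D^T$ integrates over $s_{D,T}$ to $Q_D^{T-1}$ and involves no other coordinate of $s_T$. Hence $Q_D^T/Q_D^{T-1}$ is the conditional density of $s_{D,T}$ given all earlier states. By positivity, the observed law determines this ratio almost everywhere. Multiplying the ratios proves (ii). ∎

**Lemma 2 (Random resolution).** *For a regular mechanism, there is a decomposition (2) that holds for every $(x,\theta)$ and almost every $y$.*

*Proof.* Fix $\theta$. Put $\rho_{-1}=0$, $h_{-1}=0$ and $w_n=\rho_n-\rho_{n-1}\ge0$. Suppose that $h_{n-1}\le\underline p_n$ is constant on level-$n$ cells and has $y$-integral $\rho_{n-1}$ for every $x$. Then $\underline p_n-h_{n-1}$ has integral at least $w_n$.

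If $w_n>0$, normalize this difference to obtain $q_n$. Otherwise let $q_n$ be uniform on $[0,1)$. The function $h_n=h_{n-1}+w_nq_n$ has integral $\rho_n$ and satisfies $h_n\le\underline p_n\le\underline p_{n+1}$, so the induction continues.

The limit of $h_n$ is at most $p$ and has integral one. It therefore equals $p$ almost everywhere. By continuity, all the infima can be taken over countable sets, so the construction is measurable in $\theta$. ∎

### A.2 Proofs

**Proof of Proposition 1.**

*(a)* Use the right side of (2) as the version of each density. This does not change the model. Fix a block, its inputs $x$, and values for its states up to time $T$.

Given $\theta$ and the levels, the event

$$c_v=\big(F_v([\mathrm{pa}(v)]_{n_v}),\eta_v\big)$$

has probability $2^{-N_t}q_{n_v}(v\mid\mathrm{pa}(v),\theta_t)$, where $t$ is the time of $v$. These events are independent across $v$. By induction on time, they all occur exactly when $c_v=C_v$ for every $v$. Averaging over the levels and $\theta$ gives

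$$Q_D^T=\mathbb E\prod_v2^{N_t}\,\mathbf 1\{c_v=C_v\}. \tag{7}$$

In the new model, the product of the mechanism densities given $W=(W_t)_{t\ge0}$ is

$$\prod_v2^{N_t+|\mathsf{msg}_v|}\,\mathbf 1\{c_v=C_v,\ \text{the tail of }v\text{ begins with }\mathsf{msg}_v\oplus K_v\}, \tag{8}$$

where $C_v$ and $\mathsf{msg}_v$ are computed from $x$. Indeed, as long as all earlier indicators equal one, every parent is decoded correctly. At the first indicator that fails, both products vanish.

For fixed $x$, the cells $C_v$ and the messages do not depend on the keys. Averaging over each independent key contributes $2^{-|\mathsf{msg}_v|}$, which turns the expectation of (8) into (7). The block kernels thus agree everywhere. Using independent randomness for different blocks, Lemma 1(i) gives equivalence. Delay-faithfulness depends only on the kernels and the profile, which proves the last claim.

*(b)* Run a block of each model on an input law that witnesses delay-faithfulness of $\mathcal M$. By Lemma 1(ii) and Fubini's theorem, the joint laws of inputs and states agree. In the second model, $v$ is a function of $I_{G'}(v)$, the change factor and the noises. It is therefore independent of every other input. Hence $I_G(v)\subseteq I_{G'}(v)$. If the second model is delay-faithful, the same argument gives the reverse inclusion. ∎

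**The short-memory variant.** Generate the levels, tables, digit strings and keys at time $t$ from $\theta_t$ and an independent uniform $U_t$. With bounded states and actions, each table is finite. Append to $\mathsf{msg}_v$ the time $t$ and all of $W_0,\dots,W_t$ except the keys.

The window $(\theta_{t'},U_{t'})_{|t'-t|\le1}$ supplies $N_{t-1}$, the keys at time $t-1$, and $W_t$. For $t>1$, the mechanism recovers the remaining information from any parent in its block. For $t=1$, the flag and the window suffice. The messages remain finite and independent of the keys, so (7) and (8) apply unchanged. ∎

**Proof of Proposition 2.**

*Step 1: observed d-separations agree.* Let $S$ be a set of observed nodes. For observed nodes outside $S$, d-connection given $S$ has the following description.

- Two states are always connected.
- An action and a state $v$ are connected exactly when the action is an ancestor of $S\cup\{v\}$.
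- Two actions are connected exactly when both are ancestors of $S$.

The first statement follows from the path through the latent chain. For necessity in the other two, an open path leaving an action is directed until it ends or meets a collider. That collider is in $S$ or is an ancestor of $S$.

For sufficiency in the second statement, follow a directed path from the action to its first node in $S\cup\{v\}$. If this node is not $v$, join it to $v$ through the latent chain. In the third, follow directed paths from both actions to their first nodes in $S$. Join the paths at their earliest common node if they meet, and through the latent chain otherwise.

This description depends only on the profile. So $\mathcal U(G)$ and $\mathcal U(G')$ have the same observed d-separations.

*Step 2: embed a faithful network.* Choose a binary Bayesian network $(y_u)$ that is faithful to $\mathcal U(G')$. One exists: draw all its parameters independently and uniformly, and apply [17] to each finite time truncation. Modify the construction of Section 3 in three ways.

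- Set $\theta'_t=(W,t,y_{\theta_t})$. Here $W$ is the entire sequence $(W_t)$, and the bits $y_{\theta_t}$ follow the auxiliary network independently of $W$.
- For an action node $u$, let $V_u$ be its conditional quantile within its cell $c_u$. Set $y_u=\mathbf 1\{V_u<\pi_u\}$, where $\pi_u$ is the auxiliary probability that $y_u=1$.
- For a state $v$, read or decode its parents' auxiliary bits and draw $y_v$ from the auxiliary network. Append $y_v$ to $\mathsf{msg}_v$ before encryption.

For fixed actions, the auxiliary bits are independent of the keys. Summing over these bits and averaging over the keys again gives (7). The modified model is therefore equivalent to $\mathcal M$, and it is Markov to $\mathcal U(G')$ by construction.

Given $W$, each node is almost surely in bijection with a triple: a function of the action cells, its auxiliary bit, and a uniform remainder. For a state, these are its message, $y_v$ and its unused digits. For an action, they are $c_u$, $y_u$ and the position of $V_u$ within $[0,\pi_u)$ or $[\pi_u,1)$. For a latent node, only the bit is nontrivial. Given $W$, the action cells, the auxiliary bits and the remainders are three mutually independent families.

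*Step 3: check faithfulness.* Suppose $X\perp Y\mid S$ for disjoint node sets. If all the nodes are observed, faithfulness of $\mathcal M$ and Step 1 give d-separation in $\mathcal U(G')$.

Otherwise $W$ is a function of one of $X$, $Y$ and $S$, so weak union gives $X\perp Y\mid S,W$. Hence $y_X\perp y_Y\mid S,W$. By independence of the three families, $y_X\perp y_Y\mid y_S$. Faithfulness of the auxiliary network now gives d-separation. ∎

**Proof of Proposition 3.**

*Step 1: the matrices in (4) exist.* Let $t$ lie in a burst $[l,r]$. By definition, $\mu_{t-1}+\lambda_{t-1}\subseteq\mathrm{pa}'(\mu_t)$, and this set is empty for $t=l$. For each $j$ in it, put a single one in column $j$ of $M_t$, in a row $i\in\mu_t$ with $A'_{ij}=1$. This solves the first equation.

Call $s_{i,t'}$ a *target* if $l\le t'\le r$ and $i\in\lambda_{t'}$. By its recursion, $\mu_t$ is the set of coordinates at time $t$ with a $G'$-path to a target, allowing paths of length zero.

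Every $i\in\alpha_t$ has a $G$-path to a target. If $t=r$ or $i\notin\beta_{t+1}$, it is itself a target. Otherwise it is a $G$-parent of an element of $\alpha_{t+1}$, and backward induction applies.

Each input in $\gamma_t$ is a $G$-parent of an element of $\alpha_t$, so it has a $G$-path to a target. Since $G\preceq G'$, it has a $G'$-path to the same target. The first edge of that path enters $\mu_t$. Choosing one such edge for each input in $\gamma_t$ defines $H_t$.

*Step 2: each burst enforces one character.* For a burst $[l,r]$, we have $b_{l-1}=s_{l-1}$, $\mu_{l-1}=\lambda_{l-1}$ and $\mu_r=\lambda_r$. Equations (4) and (5) give

$$
\begin{aligned}
\sum_{t=l-1}^r\mu_t\cdot b_t
&=\sum_{t=l-1}^r\mu_t\cdot s_t+\sum_{t=l}^r\big[(\mu_{t-1}+\lambda_{t-1})\cdot s_{t-1}+\gamma_t\cdot x_{t-1}\big]\\
&=\sum_{t=l-1}^r\lambda_t\cdot s_t+\sum_{t=l}^r\gamma_t\cdot x_{t-1}\\
&=\sum_{t=l}^r\big(\alpha_t\cdot s_t+\beta_t\cdot s_{t-1}+\gamma_t\cdot x_{t-1}\big).
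\end{aligned}
$$

Thus (6) says that $\prod_{t=l}^r\chi_t(e_t)=1$.

For fixed inputs, marks and terms, (5) is a bijection from $b_{1:T}$ to $s_{1:T}$. A burst ending after $T$ imposes no constraint on $b_{1:T}$. The conditional probability of $s_{1:T}$ is therefore

$$2^{-nT}\prod_{\text{bursts }J\subseteq[1,T]}\Big(1+\prod_{t\in J}\chi_t(e_t)\Big). \tag{9}$$

*Step 3: average over marks and terms.* Condition on $\theta$ and expand (9). A family of intervals with disjoint spans consists of bursts with probability $\prod_J\delta^{|J|}$. Every other family has probability zero. By (3) and the conditional independence of the terms, the expectation is

$$2^{-nT}\sum_{\mathcal J}\ \prod_{J\in\mathcal J}\ \prod_{t\in J}\varphi_t,$$

where $\mathcal J$ ranges over families of intervals in $[1,T]$ with disjoint spans. These families are exactly the decompositions of subsets of $\{1,\dots,T\}$ into maximal runs. The expectation thus equals $2^{-nT}\prod_{t=1}^T(1+\varphi_t)$, the true probability given $\theta$. Averaging over $\theta$ shows that the block kernels agree for every $T$.

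*Step 4: the change factor is a finite Markov chain.* Let $\xi_t$ consist of $\theta_t$, $e_t$ and the mark at $t$. This is a finite time-homogeneous Markov chain. Let $\zeta_t$ consist of $\lambda_t$, $\mu_t$ and the first open or close mark at or after $t$. Then $\zeta_t$ is a fixed function of $(\xi_t,\xi_{t+1},\dots)$, and also a fixed function of $(\xi_t,\xi_{t+1},\zeta_{t+1})$.

By the second representation, conditioning on $(\xi,\zeta)_{0:t}$ is the same as conditioning on $(\xi_{0:t},\zeta_t)$. By the first, the conditional law of $(\zeta_t,\xi_{t+1},\zeta_{t+1})$ given $\xi_{0:t}$ depends only on $\xi_t$, in a way that does not vary with $t$. Hence $(\xi_t,\zeta_t)$ is a time-homogeneous Markov chain.

Adjoin four registers: the pair $(\lambda_{t-1},\mu_{t-1})$, the last open or close mark before $t$ (initially close), the running sum of both sides of (6), and $b_t$. Each is updated from the previous state, the new pair $(\xi_t,\zeta_t)$ and fresh noise. The enlarged process is therefore time-homogeneous and Markov, with $|\Theta^D|\,2^{O(d+m)}$ values.

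Time $t$ lies in a burst exactly when the stored earlier mark is open and the mark stored in $\zeta_t$ is close. So the enlarged state determines $M_t$, $H_t$ and $b_t$. It evolves independently of the agent, and we take it as the new change factor. Lemma 1(i) gives equivalence.

Finally, $|\varphi_t|\le\delta<1$, so the true transition probabilities are positive. The proof of Proposition 1(b) then applies with counting measure. ∎
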